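# The domination property and Pareto minimal solutions of a nonconvex set-valued optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract** A set has the domination property if each of its points lies above a minimal one. We ask when this property passes from the values of a set-valued mapping on a compact space to its image, so that the optimization problem has Pareto minimal solutions. For upper semicontinuous mappings into a metrizable topological vector space ordered by a convex cone $C$, it always does if and only if $C$ contains the sum of every convergent series with terms in $C\setminus(-C)$. This covers all closed cones and all finite-dimensional cones, and the values need not be closed, complete or convex. Metrizability cannot simply be omitted. In a linear space without topology, we reach the same conclusion for mappings $F$ with closed sublevel sets and vectorially closed sets $F(x)+C$, provided that $C$ has no infinite chain of faces. For mappings with closed epigraph from a compact Hausdorff space into a separable Banach lattice, the property always passes to the image if and only if the domain is scattered or the lattice is finite dimensional.

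**Keywords** Domination property · Face of a cone · Pareto minimal solution · Set-valued optimization · Vector closure

## 1 Introduction and preliminaries

Consider a convex cone $C$ in a real linear space $Y$, a topological space $K$, and a mapping $F:K\rightrightarrows Y$ whose values are nonempty. We study the problem

$$\text{(SOP)}\qquad \min F(x)\quad\text{subject to}\quad x\in K$$

in the vector approach. Thus $\bar x$ is a (Pareto) minimal solution if $F(\bar x)$ contains a minimal element of $F(K)=\bigcup_{x\in K}F(x)$.

Chinaie, Fakhar, Fakhar and Hajisharifi [4] looked for existence results that use little topology on $Y$. For an algebraically solid cone, they showed that a nonempty set $A$ with $A+C$ vectorially closed has a weak minimal element exactly when $A+C\ne Y$. From this they derived weak minimal solutions for upper semicontinuous mappings on compact sets. Their method requires a solid cone and does not give Pareto solutions.

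The classical theorems on Pareto solutions over a compact set are due to Corley [6], Luc [14] and Ferro [7]; see also [2,12,13,16]. They impose cone-semicompactness or cone-completeness conditions on the values. For a closed cone, these imply that every decreasing net in a value has a lower bound in that value, and the proofs end by applying Zorn's lemma to $F(K)$. Such a condition is much stronger than the domination property [10,13]. It fails for simple closed subsets of the plane and for half-spaces of continuous functions (Example 1).

Our purpose is to find out whether the domination property of the values is enough. Zorn's lemma is then unavailable even for a single value. We prove that, for compact $K$, the property passes to $F(K)$ in the following situations.

- $F$ is upper semicontinuous, $Y$ is metrizable and $C$ satisfies a series condition. This condition is also necessary (Theorem 2).
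- $F$ is upper $C$-continuous, $C$ is closed, and either $Y$ is metrizable, or $K$ is metrizable, or $C$ admits a strictly positive linear functional (Theorem 3). Some such restriction is needed (Example 3).
- $Y$ has no topology, $F$ is level-closed, the sets $F(x)+C$ are vectorially closed, and $C$ has no infinite chain of faces (Theorem 4). Some condition on the faces is needed (Theorem 5).

The last result rests on a Pareto counterpart of the criterion of [4] (Theorem 1).

We now fix the terminology. Cones contain $0$. We write $y\preceq z$ if $z-y\in C$, and $y\prec z$ if $z-y\in C\setminus(-C)$. For $A\subseteq Y$, the set $\operatorname{Min}(A,C)$ consists of those $a\in A$ for which no $b\in A$ satisfies $b\prec a$. The set $A$ has the *domination property*, abbreviated (DP), if
$$A\subseteq \operatorname{Min}(A,C)+C .$$
The *section* of $A$ at $y$ is $A_y:=A\cap(y-C)$.

A set $E$ is *free disposal* if $E+C=E$. We call such a set *vectorially closed along $C$* if
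$$q\in C,\quad y+\lambda q\in E\ \text{ for all }\lambda>0\quad\Longrightarrow\quad y\in E .$$
This holds if $E$ is vectorially closed in the sense of [4], and in particular if $E$ is closed in some vector topology.

The *sublevel sets* of $F$ are
$$S(y):=\{x\in K: y\in F(x)+C\},\qquad y\in Y .$$
Note that $z\preceq y$ implies $S(z)\subseteq S(y)$. The mapping $F$ is *level-closed* if every $S(y)$ is closed. Its *epigraph* is $\{(x,y):y\in F(x)+C\}$.

Let $Y$ be a Hausdorff topological vector space and $D\subseteq Y$ a convex cone. The mapping $F$ is *upper $D$-continuous* [13] if, for every $x$ and every open $U\supseteq F(x)$, we have $F(x')\subseteq U+D$ for all $x'$ near $x$. In that case $\{x:F(x)\cap W\neq\emptyset\}$ is closed whenever $W$ is closed and $W-D=W$. For $D=\{0\}$ this is upper semicontinuity. If $C$ is closed, then
$$\text{upper semicontinuous}\ \Rightarrow\ \text{upper $C$-continuous}\ \Rightarrow\ \text{level-closed}.$$
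Compact spaces are assumed to be Hausdorff only where this is stated.

**Example 1** Let $C=\mathbb R^2_+$ and $A=\{y\in\mathbb R^2:y_2\ge -e^{y_1}\}$. Every boundary point is minimal, so $A$ has (DP). However, the decreasing sequence $(-n,0)$ in $A$ has no lower bound.

Similarly, the set of continuous functions on $[0,1]$ with nonnegative integral has (DP) for the pointwise order. A sequence in it that decreases to $\chi_{[0,1/2]}-\chi_{(1/2,1]}$ has no lower bound in it.

**Example 2** It is not enough that each value has a minimal element. Let $C=\mathbb R^2_+$, $K=\{1,2\}$ and
$$F(1)=\{y:y_2\ge0\}\cup\{(1,-1)\},\qquad F(2)=\{y:y_1\ge 0\}\cup\{(-1,1)\}.$$
Both values have minimal elements and both sets $F(x)+C$ are closed, but $\operatorname{Min}(F(K),C)=\emptyset$.

## 2 Some properties of images of compact spaces

From now on $P:=F(K)$. A point $y\in P$ is called *bad* if $P_y\cap\operatorname{Min}(P,C)=\emptyset$. Thus $P$ has (DP) if and only if there is no bad point. If $y$ is bad, then every point of $P_y$ is bad, and some $z\in P$ satisfies $z\prec y$.

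**Lemma 1** *Suppose that every value of $F$ has* (DP)*, and let $y$ be bad.*

(i) *For any $x_1,\dots,x_n\in K$, there is $z\in P_y$ outside $\bigcup_{i=1}^n(F(x_i)+C)$.*

(ii) *If $K$ is compact and $F$ is level-closed, there are $v,w\in P_y$ with $P_v\cap P_w=\emptyset$.*

*Proof* (i) If $y\notin F(x_1)+C$, put $z_1=y$. Otherwise there is $m\in\operatorname{Min}(F(x_1),C)$ with $m\preceq y$. Since $m$ is bad, some $z_1\in P$ satisfies $z_1\prec m$, and the minimality of $m$ gives $z_1\notin F(x_1)+C$. In both cases $z_1$ is bad and $P_{z_1}$ misses $F(x_1)+C$. Repeat the argument with $z_1$ and $x_2$, and so on.

(ii) Otherwise $P_y$ is directed downwards. The nonempty closed sets $S(z)$, $z\in P_y$, then have the finite intersection property, so they share a point $x$. This means $P_y\subseteq F(x)+C$, contrary to (i). □

In the next two lemmas, $Y$ is a topological vector space, $D$ is a closed convex cone, $K$ is compact and $F$ is upper $D$-continuous. A set $B\subseteq P$ is *$D$-small* if it is covered by finitely many of the sets $F(x)+D$. For $b\in P$, the set
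$$T(b):=\{x\in K:F(x)\cap(b-D)\ne\emptyset\}$$
is closed.

**Lemma 2** *If $B\subseteq P$ is not $D$-small, then for each $n$ it has a finite subset that is not covered by $n$ of the sets $F(x)+D$. In particular, it has a countable subset that is not $D$-small.*

*Proof* The sets $\{(x_1,\dots,x_n)\in K^n: x_i\in T(b)\text{ for some }i\}$, $b\in B$, are closed and have empty intersection. As $K^n$ is compact, finitely many of them have empty intersection. □

**Lemma 3** *Let $B_1,B_2,\dots$ be subsets of $P$, none of which is $D$-small. Then there is $p\in P$ such that every neighborhood of $p$ meets $B_n-D$ for infinitely many $n$.*

*Proof* By Lemma 2, choose a finite set $M_n\subseteq B_n$ that is not covered by $n$ of the sets $F(x)+D$, and let $M=\bigcup_nM_n$. Suppose that the assertion fails. Then each point of $P$ has a neighborhood that meets $b-D$ for only finitely many $b\in M$. For $x\in K$, set
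$$W_x:=\operatorname{cl}\Big(\bigcup\{b-D: b\in M,\ x\notin T(b)\}\Big).$$
Since the sets $b-D$ are closed, taking the closure adds no point of $P$. Hence $W_x\cap F(x)=\emptyset$. Also $W_x-D=W_x$, so $U_x:=\{x':F(x')\cap W_x=\emptyset\}$ is an open neighborhood of $x$.

Cover $K$ by $U_{x_1},\dots,U_{x_n}$. If $b\in M$, then $b\in F(x')$ for some $x'$, and $x'\in U_{x_i}$ for some $i$. Therefore $b\notin W_{x_i}$, which forces $x_i\in T(b)$. So the $n$ sets $F(x_i)+D$ cover $M$, and in particular $M_n$. This is a contradiction. □

The following result is a global form of the phenomenon behind the Choquet–Dolecki theorem on active boundaries; see [5,9]. We prove the version that we need.

**Proposition 1** *Let $Y$ be metrizable, $K$ compact and $F$ upper semicontinuous. There is a compact set $N\subseteq P$, possibly empty, such that every $B\subseteq P$ with $\operatorname{cl}(B)\cap N=\emptyset$ is covered by finitely many values of $F$.*

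*Proof* Fix a compatible metric, and write "small" for "$\{0\}$-small". Let $N$ be the set of those $p\in P$ for which no neighborhood $U$ of $p$ has $P\cap U$ small. It is closed in $P$. Given a sequence $(p_n)$ in $N$, apply Lemma 3 to the intersections of $P$ with the balls of center $p_n$ and radius $1/n$. We obtain a cluster point of $(p_n)$ in $P$, hence in $N$. Thus $N$ is compact.

Suppose that $B\subseteq P$ is not small and that $\operatorname{cl}(B)\cap N=\emptyset$. By Lemma 2 we may assume that $B$ is countable. The set $L:=P\cap\operatorname{cl}(B)$ is then separable and metrizable, so it is covered by a sequence of open sets $U_j$ with $P\cap U_j$ small. None of the sets $B_n:=B\setminus(U_1\cup\dots\cup U_n)$ is small. The point given by Lemma 3 lies in $L$, hence in some $U_j$. But $U_j$ misses $B_n$ for all $n\ge j$, a contradiction. □

## 3 Minimal elements

We first treat compact sets. For a convex cone in a topological vector space, consider the condition

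**(S)** if $c_n\in C\setminus(-C)$ for all $n$ and $\sum_n c_n$ converges, then its sum belongs to $C$.

Equivalently, $y_1\succ y_2\succ\cdots$ and $y_n\to z$ imply $z\preceq y_1$. This is a variant of Jameson's CS-closedness [11].

Closed cones satisfy (S). So does every convex cone in a finite-dimensional space. Indeed, let $G$ be the convex cone generated by the $c_n$. A long enough partial sum lies in the relative interior of $G$ and the remainder lies in $\operatorname{cl}(G)$, so the sum lies in $G$.

The next proposition is proved by a standard argument; compare [16,17].

**Proposition 2** *Let $Y$ be metrizable. Every compact subset of $Y$ has* (DP) *if and only if $C$ satisfies* (S).

*Proof* Assume (S). Let $Q$ be compact, $y\in Q$, and let $\Gamma$ be a nonempty chain in $Q_y$ without a least element. The sets $\{\gamma'\in\Gamma:\gamma'\prec\gamma\}$, $\gamma\in\Gamma$, are nonempty and nested, so their closures share a point $z\in Q$. Each $\gamma\in\Gamma$ is therefore the first term of a strictly decreasing sequence that converges to $z$. By (S), $z$ is a lower bound of $\Gamma$ in $Q_y$. Zorn's lemma gives a minimal element of $Q_y$, and this element is minimal in $Q$.

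Conversely, let $y_1\succ y_2\succ\cdots$ converge to $z$. No $y_n$ is minimal in the compact set $\{z,y_1,y_2,\dots\}$, so (DP) gives $z\preceq y_1$. □

We turn to sets that may be unbounded. A *face* of $C$ is a convex cone $G\subseteq C$ such that $0\preceq c'\preceq c$ and $c\in G$ imply $c'\in G$. The smallest face is $C\cap(-C)$. The smallest face containing $c\in C$ is
$$G(c):=\{c'\in C:c'\preceq tc\text{ for some }t>0\}.$$
We shall use either of the following conditions.

**(F1)** $C$ has no infinite chain of faces.

**(F2)** $Y$ is a separable Banach space, $C$ is closed, and for every decreasing sequence of faces the sequence of their closures is eventually constant.

Condition (F1) involves no topology. Since $G=C\cap(G-G)$ for every face $G$, it holds for all convex cones in finite-dimensional spaces. It also holds for the Lorentz cone over any Hilbert space, whose nonzero proper faces are rays.

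**Proposition 3** *Let $E$ be free disposal. Suppose either that* (F1) *holds and $E$ is vectorially closed along $C$, or that* (F2) *holds and $E$ is closed. Then for every $y\in E$ there are $\bar z\in E_y$ and a face $G$ such that $E_{\bar z}=\bar z-G$.*

*Proof* For $M\subseteq Y$, let $\overline M$ mean $M$ in the first case and $\operatorname{cl}(M)$ in the second. For $w\in E$, put
$$\Phi(w):=\{c\in C:w-tc\in E\text{ for some }t>0\}.$$

*Step 1. There is $z\in E_y$ such that*
$$z-z'\in\overline{\Phi(w)}\qquad\text{whenever } w,z'\in E\text{ and } w\preceq z'\preceq z. \tag{1}$$

Otherwise, starting from $y_1=y$, we find points $y_{n+1}\preceq z_n\preceq y_n$ of $E$ with $y_n-z_n\notin\overline{\Phi(y_{n+1})}$. The set $H_n:=\bigcup_{k>n}G(y_n-y_k)$ is an increasing union of faces, hence a face, and $H_{n+1}\subseteq H_n$.

If $0\preceq c\preceq t(y_n-y_k)$, then $y_n-c/t\succeq y_k$. Thus $H_n\subseteq\Phi(y_n)$. It follows that $y_n-z_n\in H_n\setminus\overline{H_{n+1}}$ for every $n$. This contradicts (F1), respectively (F2).

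*Step 2. The set $R:=C\cap(z-E)$ contains $G(c)$ for every $c\in R$.*

Since $E$ is free disposal, $0\preceq c'\preceq c\in R$ implies $c'\in R$. So it suffices to show that $tc\in R$ for all $c\in R$ and $t>1$. Put $z'=z-c$. By (1), $c\in\overline{\Phi(w)}$ for all $w\in E_{z'}$.

In the first case, suppose that $t_0:=\sup\{t\geq 0:z-tc\in E\}$ is finite. Then $t_0\ge1$, and $w:=z-t_0c$ belongs to $E_{z'}$ by vectorial closedness. Hence $c\in\Phi(w)$, contrary to the definition of $t_0$.

In the second case we use the Brézis–Browder principle [3]. It states that if every increasing sequence in an ordered set has an upper bound, and $\sigma$ is a bounded increasing real function on the set, then above each element there is one above which $\sigma$ is constant. Fix $\tau,\varepsilon>0$ and order $E_{z'}\times[0,\tau]$ by
$$(w,s)\le(w',s')\iff\|w'-w+(s'-s)c\|\le\varepsilon(s'-s).$$
Increasing sequences are Cauchy and $E_{z'}$ is complete, so they are bounded above by their limits. We obtain $(w,s)\ge(z',0)$ above which the second coordinate is constant.

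Choose $c'\in\Phi(w)$ with $\|c'-c\|\le\varepsilon$. If $s<\tau$, then for small $t>0$ the pair $(w-tc',s+t)$ belongs to the ordered set and lies above $(w,s)$, which is impossible. Thus $s=\tau$, and $z'-\tau c$ is within $\varepsilon\tau$ of $E$. Letting $\varepsilon\to0$ gives $(1+\tau)c\in R$.

*Step 3. There are a convex cone $G\subseteq R$ and $c\in G$ such that*
$$c'\in C,\quad c+c'\in R\quad\Longrightarrow\quad c'\in G. \tag{2}$$

In the first case, (F1) allows us to choose $c\in R$ with $G:=G(c)$ maximal among the faces $G(d)$, $d\in R$. If $c'\in C$ and $c+c'\in R$, then $G(c+c')\supseteq G$. Hence $c'\in G(c+c')=G$.

In the second case, let $G$ be a maximal convex cone contained in $R$, which exists by Zorn's lemma. It is closed because $R$ is closed. Take a dense sequence $(c_n)$ in $G$ and put
$$c:=\sum_n\frac{c_n}{2^n(1+\|c_n\|)}\in G.$$
Then $c_n\in G(c)$ for every $n$. If $c'\in C$ and $c+c'\in R$, Step 2 gives $c_n+tc'\in G(c+c')\subseteq R$ for all $n$ and $t\ge0$. Hence $G+\mathbb R_+c'\subseteq R$, and maximality gives $c'\in G$.

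Finally, put $\bar z:=z-c$. By (2) and the inclusion $c+G\subseteq R$, we have $G=C\cap(\bar z-E)$. Thus $E_{\bar z}=\bar z-G$. As $E$ is free disposal, the convex cone $G$ is a face. □

**Theorem 1** *Let $A\subseteq Y$. Suppose either that* (F1) *holds and $A+C$ is vectorially closed along $C$, or that* (F2) *holds and $A+C$ is closed. The following statements are equivalent:*

(i) *$A$ has* (DP)*;*

(ii) *$(A+C)\cap(y-C)\neq y-G$ for every $y\in Y$ and every face $G\ne C\cap(-C)$.*

*Proof* Put $E=A+C$. Every minimal element of $A$ is minimal in $E$. Every minimal element of $E$ lies above a point of $A$, and that point is minimal as well. So $A$ has (DP) if and only if $E$ has.

If $E_y=y-G$ and $c\in G\setminus(-C)$, then $y\in E$, and each $w\in E_y$ satisfies $w\succ w-c\in E$. Thus (i) implies (ii). Conversely, under (ii) the face in Proposition 3 is always $C\cap(-C)$, so the point $\bar z$ is minimal. □

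If $C-C=Y$ and $C\neq Y$, the case $G=C$ of (ii) says that $A+C\ne Y$. This is the condition that characterizes the existence of weak minimal elements in [4, Corollary 3]. For Pareto minimality, the other faces have to be tested as well.

## 4 Minimal solutions of upper semicontinuous mappings

We can now determine the cones in metrizable spaces for which (DP) passes to upper semicontinuous images of compact spaces.

**Theorem 2** *Let $C$ be a convex cone in a metrizable topological vector space $Y$. The following statements are equivalent:*

(i) *$C$ satisfies* (S)*;*

(ii) *whenever $K$ is compact and $F:K\rightrightarrows Y$ is upper semicontinuous with values having* (DP)*, the set $F(K)$ has* (DP)*.*

*In that case, every such problem* (SOP) *with $K\neq\emptyset$ has a minimal solution.*

*Proof* Statement (ii), applied to $F(x)=\{x\}$ on compact subsets of $Y$, gives (i) by Proposition 2.

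Assume (i), let $K$ and $F$ be as in (ii), and take $N$ from Proposition 1. We claim that every bad point $y$ lies above a point of $N$.

By Lemma 1(i), the section of $P$ at a bad point is not covered by finitely many values. Its closure therefore meets $N$. Put $y_1=y$. Given the bad point $y_n$, choose $y'\in P$ with $y'\prec y_n$, and then choose $y_{n+1}\in P_{y'}$ at distance less than $1/n$ from $N$. The sequence $(y_n)$ is strictly decreasing. Since $N$ is compact, a subsequence converges to some $z\in N$. By (S) we have $z\preceq y$, which proves the claim.

Suppose now that a bad point $y$ exists. By the claim and Proposition 2, there is $p\in\operatorname{Min}(N,C)$ with $p\preceq y$. Since $p$ is bad, there is a bad point $p'\prec p$. The claim gives $z\in N$ with $z\preceq p'\prec p$, contrary to the minimality of $p$ in $N$. □

**Remark 1** The proof of (i) ⇒ (ii) does not use the linear structure. It applies to any preorder on a metrizable space for which the limit of every convergent strictly decreasing sequence is a lower bound of that sequence.

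**Remark 2** For metrizable $Y$, Theorem 2 contains [4, Theorem 3 and Corollary 6]. Let $C\neq Y$ be closed, with nonempty algebraic interior $\operatorname{cor}(C)$. The cone $C_0:=\{0\}\cup\operatorname{cor}(C)$ satisfies (S), and minimality for $C_0$ is weak minimality for $C$.

Suppose that $A+C\ne Y$ is vectorially closed, and let $a\in A$ not be weakly minimal. Then $a-q\in A$ for some $q\in\operatorname{cor}(C)$, and there is a largest $t\geq1$ with $a-tq\in A+C$. Any point of $A$ below $a-tq$ is weakly minimal and lies in $a-C_0$. Hence $A$ has (DP) for $C_0$.

For closed cones, the continuity assumption can be weakened and many nonmetrizable spaces can be admitted.

**Theorem 3** *Let $C$ be a closed convex cone in a topological vector space $Y$. Let $K$ be compact, and let $F$ be upper $C$-continuous with values having* (DP)*. Assume one of the following:*

(a) *$Y$ is metrizable;*

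(b) *$K$ is metrizable;*

(c) *some linear functional $g$, not necessarily continuous, satisfies $g>0$ on $C\setminus(-C)$.*

*Then $F(K)$ has* (DP)*.*

*Proof* Suppose that $y_0$ is bad, and put $Q:=P_{y_0}$. By Lemma 1(i), no section $P_u$ with $u\in Q$ is $C$-small. Lemma 3 with $D=C$ and the closedness of $y_0-C$ yield the following fact.

$(\ast)$ For every sequence $(u_n)$ in $Q$, there is $p\in Q$ each of whose neighborhoods meets $u_n-C$ for infinitely many $n$.

If $(u_n)$ is decreasing, then $p\in\operatorname{cl}(u_n-C)=u_n-C$ for all $n$. Hence decreasing sequences in $Q$ have lower bounds in $Q$.

Let $\omega_1$ be the first uncountable ordinal. We construct a decreasing family $(y_\alpha)_{\alpha<\omega_1}$ in $Q$ and points $w_\alpha\in P_{y_\alpha}$ such that
$$P_{w_\alpha}\cap P_{y_{\alpha+1}}=\emptyset,\qquad S(y_{\alpha+1})\ne S(y_\alpha). \tag{3}$$
Given $y_\alpha$, Lemma 1(ii) provides $v,w_\alpha\in P_{y_\alpha}$ with disjoint sections. Pick $x\in S(y_\alpha)$, and use Lemma 1(i) to choose $y_{\alpha+1}\in P_v$ with $x\notin S(y_{\alpha+1})$. At a countable limit ordinal, take a lower bound in $Q$ along a cofinal sequence of earlier indices. The second part of (3) shows that $y_{\alpha+1}\prec y_\alpha$.

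In case (c), the numbers $g(y_\alpha)$ form a strictly decreasing $\omega_1$-sequence of reals. In case (b), the sets $S(y_\alpha)$ form a strictly decreasing $\omega_1$-sequence of closed sets in a second countable space. Neither can exist.

In case (a), let $(V_j)$ be a decreasing base of symmetric neighborhoods of $0$. We claim that for each $\alpha$ there is $j$ with
$$Q\cap(w_\alpha-C+V_j)\cap(y_{\alpha+1}-C+V_j)=\emptyset. \tag{4}$$
Otherwise, choose $u_j$ in this intersection for every $j$, and take $p$ from $(\ast)$. For each $i$ there are arbitrarily large $j$ with
$$p\in u_j-C+V_i\subseteq w_\alpha-C+V_j+V_i .$$
Thus $p\in\operatorname{cl}(w_\alpha-C)=w_\alpha-C$. Likewise $p\preceq y_{\alpha+1}$, which contradicts (3).

Since $\omega_1$ is uncountable, a single $j$ satisfies (4) for a sequence of indices $\alpha_1<\alpha_2<\cdots$. Applying $(\ast)$ to $(w_{\alpha_n})$, we find $p\in Q$ and $n<k$ such that
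$$p\in(w_{\alpha_n}-C+V_j)\cap(w_{\alpha_k}-C+V_j).$$
As $w_{\alpha_k}\preceq y_{\alpha_k}\preceq y_{\alpha_n+1}$, this contradicts (4) for $\alpha_n$. □

The next example shows that metrizability cannot be omitted from Theorem 2, and that the alternatives (a)–(c) cannot be omitted from Theorem 3. Like [4, Example 2], it uses a weak* topology, now over an uncountable index set.

**Example 3** Let $\Sigma$ be the set of $\{0,1\}$-valued sequences of ordinal length at most $\omega_1$. Let $\Sigma_0$ consist of those of countable length, and $I\subseteq\Sigma_0$ of those of successor length. Write $s\subseteq t$ if $t$ extends $s$. Take $Y=\ell_\infty(I)$ with its weak* topology and the closed cone $C=\ell_\infty^+(I)$. On bounded sets, this topology is that of pointwise convergence.

For $t\in\Sigma$, put
$$[t]:=\{i\in I:i\subseteq t\},\qquad y_t:=-\chi_{[t]}.$$
Then $y_s\preceq y_t$ if and only if $t\subseteq s$. The sets $[t]$ are exactly the chains in $I$ that are closed under taking initial segments within $I$. These conditions involve two coordinates at a time, so $K:=\{y_t:t\in\Sigma\}$ is compact.

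For $\alpha$ less than the length of $t$, let $t^\alpha$ be the sequence of length $\alpha+1$ that agrees with $t$ before $\alpha$ and differs from it at $\alpha$. Define
$$F(y_t):=\{y_s:s\in\Sigma_0,\ s\subseteq t\}\cup\{y_{t^\alpha}:\alpha<\operatorname{length}(t)\}.$$

The image $F(K)=\{y_s:s\in\Sigma_0\}$ has no minimal element, since every countable sequence has a proper countable extension.

Each value has (DP). Indeed, the points $y_{t^\alpha}$ are minimal in $F(y_t)$, and so is $y_t$ when $t\in\Sigma_0$. Moreover, every proper initial segment of $t$ is extended by some $t^\alpha$.

It remains to prove that $F$ is upper semicontinuous. Let $U\supseteq F(y_t)$ be open. Let $J$ be the set of those $\alpha$ for which some $s\in\Sigma_0$ extending $t^\alpha$ has $y_s\notin U$. Suppose that $J$ contains $\alpha_1<\alpha_2<\cdots$, with corresponding sequences $s_n$, and let $s$ be the restriction of $t$ to $\sup_n\alpha_n$. Each $i\in[s]$ belongs to $[s_n]$ for all large $n$, and each $i\notin[s]$ belongs to at most one $[s_n]$. Hence $y_{s_n}\to y_s\in F(y_t)\subseteq U$, a contradiction. So $J$ is finite.

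Consider the points $y_u\in K$ for which $u$ extends no $t^\alpha$ with $\alpha\in J$ and is not a proper extension of $t$. They form a neighborhood of $y_t$ in $K$, because only finitely many coordinates are prescribed. For such $u$ there are two possibilities. If $u\subseteq t$, then $F(y_u)\subseteq F(y_t)\subseteq U$. Otherwise $u$ extends some $t^\alpha$ with $\alpha\notin J$, and
$$F(y_u)\subseteq F(y_t)\cup\{y_s:s\in\Sigma_0,\ t^\alpha\subseteq s\}\subseteq U .$$

## 5 Minimal solutions of level-closed mappings

Upper semicontinuity is restrictive when the values are unbounded. Level-closedness is much weaker and needs no topology on $Y$. Under this assumption, the answer depends on the faces of $C$. Recall that a space is *scattered* if each nonempty subspace has an isolated point.

**Theorem 4** *Let $C$ be a convex cone in a real linear space $Y$. Let $K$ be compact, and let $F$ be level-closed with values having* (DP)*. Assume one of the following:*

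(a) (F1) *holds and every $F(x)+C$ is vectorially closed along $C$;*

(b) (F2) *holds and the epigraph of $F$ is closed;*

(c) *$K$ is Hausdorff and scattered.*

*Then $F(K)$ has* (DP)*.*

*Proof* Put $E:=P+C$. In case (a), let $q\in C$ and $y+\lambda q\in E$ for all $\lambda>0$. The sets $S(y+\lambda q)$ are nonempty, closed and nested, so they share a point $x$. Vectorial closedness gives $y\in F(x)+C$. Hence $E$ is vectorially closed along $C$; this step follows [4, Theorem 3]. In case (b), $E$ is closed, being the projection of a closed set along a compact factor.

In either case, suppose that $y$ is bad. Proposition 3 gives $\bar z\in E_y$ and a face $G$ with $E_{\bar z}=\bar z-G$. Choose $p\in P$ with $p\preceq\bar z$. Then $p$ is bad. Any $v,w\in P_p$ lie in $\bar z-G$, so they have the common lower bound
$$v+w-\bar z\in\bar z-G\subseteq P+C .$$
Hence $P_v\cap P_w\neq\emptyset$, contrary to Lemma 1(ii).

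In case (c), the Cantor–Bendixson derivatives $K^{(\alpha)}$ are closed and eventually empty. By compactness, for each $y\in P$ there is a largest ordinal $\alpha(y)$ such that $S(y)$ meets $K^{(\alpha(y))}$. The intersection is compact and discrete, hence finite. If bad points exist, choose one, $y$, with $\alpha(y)$ least. By Lemma 1(i), there is $z\in P_y$ for which $S(z)$ misses this finite set. Then $z$ is bad and $\alpha(z)<\alpha(y)$, a contradiction. □

**Corollary 1** *Let $C$ be any convex cone in $\mathbb R^m$ and let $K$ be nonempty and compact. If $F:K\rightrightarrows\mathbb R^m$ has closed epigraph and its values have* (DP)*, then $F(K)$ has* (DP) *and* (SOP) *has a minimal solution.*

*Proof* Condition (F1) holds, $F$ is level-closed, and each $F(x)+C$ is closed. Apply Theorem 4(a). □

**Remark 3** In Theorems 2, 3 and 4, compactness of $K$ can be replaced by the assumption that each $S(y)$ lies in a compact set $K'\subseteq K$. Indeed, $F(K')$ and $F(K)$ then have the same section at $y$. One nonempty sublevel set of this kind already gives a minimal solution.

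We now prove a converse of Theorem 4. In a normed space, a face is *exposed* if it equals $C\cap\ker f$ for a continuous linear functional $f$ that is nonnegative on $C$.

**Theorem 5** *Let $C$ be a convex cone in a normed space $Y$, and suppose that a continuous linear functional $g$ satisfies $g>0$ on $C\setminus\{0\}$. Assume that $C$ has an infinite strictly decreasing sequence of exposed faces. If $K$ is a compact Hausdorff space that is not scattered, then there is $F:K\rightrightarrows Y$ with closed epigraph and nonempty values having* (DP) *such that $\operatorname{Min}(F(K),C)=\emptyset$.*

*Proof* A compact Hausdorff space that is not scattered maps continuously onto $[0,1]$; see [15]. By composing with such a map, we may assume that $K=[0,1]$.

Let $G_n=C\cap\ker f_n$, $n\ge0$, be the given faces. For $n\ge1$ choose $c_n\in G_{n-1}\setminus G_n$. Then $f_n(c_n)>0$, and $f_k(c_n)=0$ for $k<n$. By induction on $n\geq1$, multiply first $f_n$ and then $c_n$ by positive numbers so that
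$$\|f_n\|\le\frac1n,\qquad \tau_kf_n(c_k)\le\frac12\quad(1\le k<n),\qquad f_n(c_n)=1, \tag{5}$$
where
$$r_k:=k+2g(c_k),\qquad \tau_k:=\frac{k+r_k}{g(c_k)} .$$

Choose bounded open intervals $V_n\subseteq\mathbb R$, $n\geq 1$, whose lengths tend to $0$, such that each point of $[0,1]$ lies in infinitely many of them. Arrange that their endpoints differ from one another and from $0$ and $1$. If finitely many $V_n$ are removed from $[0,1]$, the remainder is then either empty or contains an interval of positive length.

For $y\in Y$, the set $J(y):=\{n\geq1:f_n(y)<-1\}$ is finite. Define
$$E:=\Big\{y\in Y:[0,1]\not\subseteq\bigcup_{n\in J(y)}V_n\Big\},$$
$$F(x):=\{y\in E: g(y)\ge-r_n\text{ for every }n\in J(y)\text{ with }x\in V_n\}.$$
We have $J(y+c)\subseteq J(y)$ for $c\in C$, and $J(y')\supseteq J(y)$ for $y'$ near $y$. It follows that $0\in F(x)=F(x)+C$ and that the epigraph of $F$ is closed. If $y\in E$, then $y\in F(x)$ for every $x\in[0,1]\setminus\bigcup_{n\in J(y)}V_n$. Thus $F(K)=E$.

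Fix $y\in E$. Let $n>\max\{2\|y\|,|g(y)|\}$ be so large that the intervals $V_k$, $k\in J(y)\cup\{n\}$, do not cover $[0,1]$. Let $0\le t\le\tau_n$. For $k<n$ we have $f_k(y-tc_n)=f_k(y)$, and for $k>n$ condition (5) gives $f_k(y-tc_n)>-1$. Hence
$$J(y)\subseteq J(y-tc_n)\subseteq J(y)\cup\{n\}\quad\text{and}\quad y-tc_n\in E\qquad(0\le t\le\tau_n). \tag{6}$$
In particular, $y$ is not minimal in $E$.

It remains to prove that $F(x)$ has (DP). Let $y\in F(x)$, and choose $n$ as above with $x\in V_n$. Among the indices $k\in J(y)\cup\{n\}$ with $x\in V_k$, take one for which $r_k$ is least. Then $g(y)\ge-r_k$ and $r_k\le r_n$, so
$$t:=\frac{g(y)+r_k}{g(c_n)}\in[0,\tau_n].$$
The point $m:=y-tc_n$ satisfies $m\preceq y$ and $g(m)=-r_k$. It belongs to $F(x)$ by (6) and the choice of $k$.

Moreover, $k\in J(m)$. This is clear if $k\in J(y)$. If $k=n$, then $t>2$ and $f_n(m)<\frac12-2$. Every $m'\prec m$ therefore satisfies $k\in J(m')$ and $g(m')<-r_k$, so $m'\notin F(x)$. Thus $m\in\operatorname{Min}(F(x),C)$. □

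Together, Theorems 4 and 5 give a complete answer for two classes of cones.

**Corollary 2** *Let $C$ be a closed pointed convex cone in a separable Banach space $Y$, and let $K$ be a compact Hausdorff space. Consider the statement*

(W) *$F(K)$ has* (DP) *for every $F:K\rightrightarrows Y$ with closed epigraph and values having* (DP)*.*

(i) *If the closure of every face of $C$ is an exposed face, then* (W) *holds if and only if $K$ is scattered or $C$ has no infinite strictly decreasing sequence of exposed faces.*

(ii) *If $Y$ is a Banach lattice with positive cone $C$, then* (W) *holds if and only if $K$ is scattered or $\dim Y<\infty$.*

*Proof* A closed pointed convex cone in a separable Banach space admits a continuous linear functional $g$ with $g>0$ on $C\setminus\{0\}$; see [8, Theorem 2.6]. So (i) follows from Theorem 4(b),(c) and Theorem 5.

In (ii), sufficiency follows from Theorem 4(a),(c). For necessity, let $Y$ be infinite dimensional. It then contains a sequence of pairwise disjoint nonzero positive vectors $c_n$, and the formula
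$$h_n(y):=\sup_j g(y\wedge jc_n),\qquad y\in C,$$
defines a positive continuous linear functional; see [1] for these standard facts. We have $h_n(c_n)>0$, and $h_n(c_k)=0$ for $k\ne n$. The exposed faces $C\cap\ker(h_1+\dots+h_n)$ therefore decrease strictly, and Theorem 5 applies. □

For example, in $\ell_2$ with its usual order and $K=[0,1]$, the domination property of the values guarantees a Pareto minimal solution when $F$ is upper $C$-continuous, but not when $F$ merely has closed epigraph. When $K$ is not scattered, our results do not decide (W) for cones that fail (F2) but have no infinite strictly decreasing sequence of exposed faces.
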